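\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\LTL}{\mathbf{LTL}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\set}[1]{\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{open}{Open problem}

\begin{document}

\title{The Optimal Approximation Ratio for Learning\\ Temporal Formulas with Next and Conjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a smallest temporal formula built from next and conjunction can be approximated from $n$ examples.
Unless $\PT=\NP$, the best ratio achievable in polynomial time is $3-\Theta(\log\log n/\log n)$.
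The lower bound holds with two letters and one positive word.
The ratio was previously only known to lie between some constant larger than $1$ and $3$.
For next and disjunction over a fixed alphabet $\Sigma$, the best ratio is $2|\Sigma|-1-\Theta(\log\log n/\log n)$.
\end{abstract}

\section{Introduction}

This paper is about passive learning for Linear Temporal Logic ($\LTL$).
We are given words labelled positive or negative, and we look for a short formula that agrees with the labels.

For deterministic automata, finding a smallest consistent hypothesis is $\NP$-hard~\cite{Gold}, and so is finding one of polynomially related size~\cite{PW}.
Fijalkow and Lagarde~\cite{FL} were the first to ask such questions about $\LTL$.
Exact minimisation is now known to be $\NP$-complete for most choices of operators~\cite{FL,MFL,BNR}.

\vskip1em
Approximation is less well understood, even for the fragment $\LTL(\X,\wedge)$ of next and conjunction.
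The main result of~\cite{FL} is a $\log n$-approximation algorithm for this fragment, stated with a matching lower bound.
That lower bound does not hold.
The reduction from set cover adds the length of the words to the size of the formula, so it preserves $\NP$-hardness but not ratios.
Mascle, Fijalkow and Lagarde~\cite{MFL} corrected the claim, and proved that the problem has a $3$-approximation algorithm and is $\mathsf{APX}$-hard.
For $\LTL(\X,\vee)$ they obtained the ratio $2|\Sigma|+1$ and $\mathsf{APX}$-hardness.
To our knowledge these are the best bounds to date.

\vskip1em
The question is tied to the hitting set problem, and more precisely to instances where the optimum is either a tiny part of the ground set or almost all of it.
Dinur, Guruswami, Khot and Regev~\cite{DGKR} showed that for sets of constant size $k\ge3$ it is $\NP$-hard to tell density $\frac1{k-1}+\varepsilon$ from density $1-\varepsilon$ (see~\cite{KM} for recent progress on constant $k$).
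Feeding their instances to the reduction of~\cite{FL} already excludes every constant ratio below $3$, although this seems not to have been pointed out.
To match our algorithm we need much more: both densities must be within $O(\log\log n/\log n)$ of their extreme values.
Most of the paper is devoted to this.

\vskip1em
\textbf{Our contributions.}
We write $\lambda(n)=\ln\ln n/\ln n$.
\begin{itemize}
\item In Section~\ref{sec:xand} we give a polynomial time $(3-(6-o(1))\lambda(n))$-approximation algorithm for learning $\LTL(\X,\wedge)$. We also show that the ratio $3-C\lambda(n)$ is $\NP$-hard to achieve, for some constant $C$.
\item In Sections~\ref{sec:cover} and~\ref{sec:gap} we prove the gap theorem for hitting set behind this lower bound. The main new tool counts small covers inside any dense subset of a biased long code.
\item In Section~\ref{sec:dual} we obtain the optimal ratio $2|\Sigma|-1-\Theta(\lambda(n))$ for $\LTL(\X,\vee)$, and state what remains open.
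\end{itemize}

\section{Preliminaries}

Words are finite and non-empty, over an alphabet $\Sigma$ with at least two letters.
Positions start at $1$, and $w(i)$ is the $i$th letter of $w$.
Formulas of $\LTL(\X,\wedge)$ are built from letters using $\X$ and $\wedge$, and those of $\LTL(\X,\vee)$ using $\X$ and $\vee$.
We have $w,i\models c$ when $w(i)=c$, and $w,i\models\X\phi$ when $i<|w|$ and $w,i+1\models\phi$.
The word $w$ satisfies $\phi$ when $w,1\models\phi$.
The size of a formula is the number of nodes in its syntax tree.

\paragraph*{The learning problem.}
The input consists of positive words $u_1,\dots,u_n$ and negative words $v_1,\dots,v_n$, of length at most $\ell$.
As in~\cite{FL}, words may be repeated to make the two lists equally long.
A formula is \emph{separating} if every $u_j$ and no $v_j$ satisfies it.
An algorithm has ratio $\rho(n)$ if, whenever a separating formula exists, it returns one that is at most $\rho(n)$ times larger than the smallest.
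All bounds on ratios are meant for large enough $n$.

\paragraph*{Conventions.}
The \emph{density} of a subset $A$ of a finite set $V$ is $|A|/|V|$.
A \emph{hitting set} for a family of subsets of $V$ is a subset of $V$ meeting each of them.

\paragraph*{Relative entropy.}
Let $f(x)=x\ln x-x+1$, which is non-negative.
The relative entropy of two distributions on a finite set is
\[
\KL PQ=\sum_o P(o)\ln\frac{P(o)}{Q(o)}=\sum_o Q(o)\,f\Big(\frac{P(o)}{Q(o)}\Big).
\]
We use the chain rule, and two standard inequalities valid for every event $\mathcal E$.
The first is Pinsker's, $|P(\mathcal E)-Q(\mathcal E)|^2\le\KL PQ$.
The second follows from data processing:
\begin{equation}\label{eq:event}
P(\mathcal E)\ln\frac1{Q(\mathcal E)}\le\KL PQ+\ln2.
\end{equation}

\section{$\LTL(\X,\wedge)$}\label{sec:xand}

\subsection*{Normalisation}

We recall the normal form of~\cite{FL}, in a version that also covers disjunctions.
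A word $w$ \emph{matches} a pair $(i,c)$ if $i\le|w|$ and $w(i)=c$.
For a finite non-empty set $I$ of pairs, let $\last(I)$ be its largest position, and let
\[
\cost(I)=\last(I)+2|I|-2.
\]
Let $I(\phi)$ be the set of pairs $(i,c)$ such that $\phi$ has a leaf $c$ below exactly $i-1$ occurrences of $\X$.

\begin{lemma}\label{lem:normal}
A word satisfies $\phi\in\LTL(\X,\wedge)$ if and only if it matches every pair of $I(\phi)$.
It satisfies $\phi\in\LTL(\X,\vee)$ if and only if it matches some pair of $I(\phi)$.
In both fragments, the smallest size of a formula with $I(\phi)=I$ is $\cost(I)$.
\end{lemma}

\begin{proof}
The first two claims hold because $\X$ distributes over $\wedge$ and $\vee$.
A formula with $I(\phi)=I$ has at least $|I|$ leaves, $|I|-1$ binary nodes and $\last(I)-1$ occurrences of $\X$.
If $(i_1,c_1),\dots,(i_p,c_p)$ lists $I$ by non-decreasing position, the bound is attained by
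\[
\X^{i_1-1}\big(c_1\wedge\X^{i_2-i_1}(c_2\wedge\cdots\wedge\X^{i_p-i_{p-1}}c_p)\big),
\]
and by the same formula with $\vee$.
\end{proof}

\subsection*{An approximation algorithm}

\begin{theorem}\label{thm:algo}
Learning $\LTL(\X,\wedge)$ has a polynomial time approximation algorithm with ratio $3-(6-o(1))\lambda(n)$.
\end{theorem}

We use randomised rounding with alteration, a classical method for covering problems (see for instance~\cite{Sri}).
What matters here is the number of elements that it leaves out.

\begin{lemma}\label{lem:round}
Let $n\ge2$, and consider at most $n$ subsets of a set of size $L$ that have a hitting set of size at most $h$.
Without knowing $h$, one can compute in polynomial time a hitting set of size at most $L(1-\frac14n^{-h/L})+1$.
\end{lemma}

\begin{proof}
We may assume $h\le L$.
By linear programming, find $y\in[0,1]^L$ of minimum sum such that the coordinates in each given set add up to at least $1$.
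Then $\sum_iy_i\le h$.
Let $m=\lceil\log_2n\rceil$.
Discard each element $i$ independently with probability $2^{-\lceil my_i\rceil}$, and then put back one element from each set that has been entirely discarded.

A given set is entirely discarded with probability at most $2^{-m}\le1/n$, so on average at most one element is put back.
By convexity, the expected number of discarded elements is at least
\[
\frac12\sum_i2^{-my_i}\ \ge\ \frac L2\,2^{-mh/L}\ \ge\ \frac L4\,n^{-h/L}.
\]
We derandomise by the method of conditional expectations, applied to the number of elements kept plus the number of sets entirely discarded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Call a pair admissible if all positive words match it.
There is at most one admissible pair per position, so we identify these pairs with their positions.
Let $C_j$ be the set of admissible pairs that $v_j$ does not match.
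By Lemma~\ref{lem:normal}, we are looking for a hitting set for $C_1,\dots,C_n$ of minimum cost, made of admissible pairs.

The algorithm goes through all $L\in[1,\ell]$ such that the sets $C_j\cap[1,L]$ are all non-empty.
If $L\le\ln n$, it tries all sets of admissible pairs in $[1,L]$.
Otherwise it applies Lemma~\ref{lem:round} to the sets $C_j\cap[1,L]$ and removes the non-admissible positions from the result.
It returns the formula of the cheapest hitting set found.

Suppose that an optimal solution has last position $L$ and $h$ elements.
If $L\le\ln n$, the algorithm is exact.
Otherwise let $x=(h-1)/L$, so that the optimum is $L(1+2x)$.
Since $n^{-1/L}\ge1/e$, the cost of the output is at most
\[
L\big(3-\tfrac12n^{-h/L}\big)\le L\big(3-\tfrac16n^{-x}\big).
\]
Let $x_0=(\ln\ln n-2\ln\ln\ln n)/\ln n$.
If $x\ge x_0$, the ratio is at most $3/(1+2x_0)=3-(6-o(1))\lambda(n)$.
If $x<x_0$, it is at most $3-(\ln\ln n)^2/(6\ln n)$, which is smaller for large $n$.
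\end{proof}

\subsection*{Hardness results}

\begin{theorem}\label{thm:hard}
There is a constant $C$ such that, unless $\PT=\NP$, learning $\LTL(\X,\wedge)$ has no polynomial time approximation algorithm with ratio $3-C\lambda(n)$.
This holds over $\set{a,b}$ and with a single positive word.
\end{theorem}

Theorems~\ref{thm:algo} and~\ref{thm:hard} together identify the optimal ratio as $3-\Theta(\lambda(n))$.
The lower bound rests on the following result, proved in Section~\ref{sec:gap}.

\begin{theorem}\label{thm:gap}
There are a constant $\gamma$ and a polynomial time reduction that maps each large enough SAT instance, of size $N$, to $n\ge N$ distinct non-empty sets $C_1,\dots,C_n\subseteq[1,\ell]$ with the following properties.
\begin{itemize}
\item If the instance is satisfiable, some hitting set has density at most $\gamma\lambda(n)$.
\item Otherwise, every hitting set has density at least $1-\gamma\lambda(n)$.
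\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We encode the sets of Theorem~\ref{thm:gap} as in~\cite{FL}.
The positive word is $a^\ell$.
The word $v_j$ has length $\ell$, with $b$ at the positions in $C_j$ and $a$ elsewhere.
By Lemma~\ref{lem:normal}, the optimum is the minimum of $\max H+2|H|-2$ over all hitting sets $H$.

Let $\theta=\gamma\lambda(n)$.
In the satisfiable case the optimum is at most $(1+2\theta)\ell$.
In the other case it is at least $3(1-\theta)\ell-2$, because $\max H\ge|H|$.
The quotient of these bounds is at least $3-9\theta-2/\ell$.
The sets are distinct, so $\ell\ge\log_2n$, and $C=9\gamma+1$ suffices.
\end{proof}

\section{A covering lemma}\label{sec:cover}

In this section $q$ is a large enough integer, $d=16q$, and all implicit constants are absolute.
A \emph{test} on a finite non-empty set $\Gamma$ is a function $z:\Gamma\to[1,q]$.
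It \emph{accepts} $\omega\in\Gamma$ if $z(\omega)=1$, so each $\omega$ is accepted by a fraction $1/q$ of the tests.
A set of tests \emph{covers} $Z\subseteq\Gamma$ if each element of $Z$ is accepted by one of them.

The reductions of~\cite{DGK,DGKR} use the fact that a dense set of tests contains $O(q)$ tests covering all but a few elements of $\Gamma$.
We show that such covers can be guessed with only $O(\log q)$ bits per test.

\begin{lemma}\label{lem:cover}
Let $M=|\Gamma|\le2^q$.
For each $Z\subseteq\Gamma$ there is a distribution $Q_Z$ on non-empty sets of at most $17q$ tests covering $Z$, computable in time $q^{O(Mq)}$, with the following property.
For every set $F$ of tests of density at least $1/q$, there is $W\subseteq\Gamma$ with $|W|\le28q\ln q$ such that, for all $Z$ disjoint from $W$, a sample of $Q_Z$ is contained in $F$ with probability at least $q^{-O(q)}$.
\end{lemma}

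The proof couples $d$ random elements of $F$ one coordinate at a time, following Marton's method~\cite{Mar}.
It is essential that they remain pairwise independent.
Pairwise independence plays a related role in the work of Austrin and Mossel~\cite{AM}.

\subsection*{One coordinate}

For a vector $p=(p_1,\dots,p_d)$ of probabilities, let $\mu_p$ be the law of the subset of $[1,d]$ that contains each $i$ independently with probability $p_i$.
We write $\mu$ for $\mu_p$ when all $p_i$ equal $1/q$.
Then $\KL{\mu_p}\mu=\sum_i\kl(p_i)$, where $\kl(x)$ is the relative entropy of the Bernoulli law of mean $x$ with respect to that of mean $1/q$.

A probability $x$ is \emph{low} if $x<1/(2q)$. In that case
\begin{equation}\label{eq:low}
\kl(x)\ge\frac{f(qx)}q\ge\frac{f(1/2)}q\ge\frac1{7q}.
\end{equation}
The vector $p$ is \emph{balanced} if at most $d/2$ of its coordinates are low.

\begin{lemma}\label{lem:column}
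To each balanced $p$ one can associate a distribution $\kappa_p$ on subsets $S$ of $[1,d]$ such that:
\begin{enumerate}
\item $\kappa_p(\emptyset)=0$;
\item for all $i\ne i'$, the set $S\cap\set{i,i'}$ has the same law under $\kappa_p$ and $\mu_p$;
\item $\KL{\kappa_p}\kappa=O(\KL{\mu_p}\mu)$, where $\kappa$ is associated to $(1/q,\dots,1/q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be the set of indices $i$ such that $p_i$ is not low, and let $g=|G|\ge8q$.
For $S\subseteq G$ of size $j\le3$, put
\[
\xi_G(S)=(-1)^{j+1}\binom3j\Big/\binom gj,
\]
and put $\xi_G(S)=0$ for all other $S$.
We define
\[
\kappa_p=\mu_p+\mu_p(\emptyset)\,\xi_G .
\]
The first property holds because $\xi_G(\emptyset)=-1$.

The function $\xi_G$ is the average, over all $J\subseteq G$ of size $3$, of the functions $S\mapsto(-1)^{|S|+1}\mathbf 1[S\subseteq J]$.
Each of these sums to zero over the sets $S$ with a prescribed intersection with $\set{i,i'}$, as one sees by toggling an element of $J\setminus\set{i,i'}$.
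This gives the second property, and shows that $\kappa_p$ has total mass $1$.

The only non-empty sets on which $\xi_G$ is negative are the two-element subsets $S$ of $G$.
For these, $\mu_p(S)\ge\mu_p(\emptyset)/(4q^2)$ and $|\xi_G(S)|\le3/(28q^2)\le1/(8q^2)$.
Hence $\kappa_p\ge\mu_p/2$ on non-empty sets, and $\kappa_p$ is a distribution.

\vskip1em
We turn to the third property.
Let $\Lambda=\KL{\mu_p}\mu$ and $\beta=(d-g)/q$.
We have $\beta\le8$, and $\beta\le7\Lambda$ by~\eqref{eq:low}.
For $|S|\le3$ we have $\mu(S)=\Theta(q^{-|S|})$, so both $|\xi_G|$ and $|\xi_{[1,d]}|$ are $O(\mu)$.
In particular $\kappa=\Theta(\mu)$ on non-empty sets.
Write
\[
\kappa_p-\kappa=(\mu_p-\mu)+\eta,\qquad\text{where }\eta=\mu_p(\emptyset)\,\xi_G-\mu(\emptyset)\,\xi_{[1,d]}.
\]
The function $\eta$ vanishes on sets of size more than $3$.
For the other sets there are two cases.
\begin{itemize}
\item If $S\subseteq G$, then $\xi_G(S)=(1+O(\beta))\,\xi_{[1,d]}(S)$.
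Pinsker's inequality gives $|\mu_p(\emptyset)-\mu(\emptyset)|\le\sqrt\Lambda$.
Hence $|\eta(S)|=O(\sqrt\Lambda+\beta)\,\mu(S)$.
\item If $S\not\subseteq G$, then $|\eta(S)|=O(\mu(S))$.
These sets have total $\mu$-mass at most $\beta$.
\end{itemize}
It follows that $\sum_S\eta(S)^2/\mu(S)=O(\Lambda+\beta^2+\beta)=O(\Lambda)$.

Let $\psi(x)=|x|\ln(1+|x|)$.
We have $f(1+x)=\Theta(\psi(x))$ on $[-1,\infty)$, since the quotient is continuous and positive away from $0$ and has finite positive limits at $0$ and at infinity.
Moreover $\psi(x)\le x^2$ and $\psi(2x)\le4\psi(x)$, and therefore $\psi(x+y)\le4\psi(x)+4y^2$.
With all sums taken over non-empty sets, we get
\begin{align*}
\KL{\kappa_p}\kappa&=\sum\kappa\,f\Big(\frac{\kappa_p}\kappa\Big)
=O\Big(\sum\mu\,\psi\Big(\frac{\kappa_p-\kappa}\mu\Big)\Big)\\
&=O\Big(\sum\mu\,\psi\Big(\frac{\mu_p-\mu}\mu\Big)+\sum\frac{\eta^2}\mu\Big)=O(\Lambda).\qedhere
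\end{align*}
\end{proof}

\subsection*{All coordinates}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Identify $\Gamma$ with $[1,M]$, and let $\kappa'=(1-\frac1{2M})\kappa+\frac1{2M}\mu$.

\emph{The distribution.}
Consider the following experiment $Q$.
Independently for each $\omega\in\Gamma$, draw $S_\omega\subseteq[1,d]$ from $\kappa'$ if $\omega\in Z$, and from $\mu$ otherwise.
Then, independently for each $i\in[1,d]$, draw $z_i$ uniformly among the tests whose set of accepted elements is $T_i=\set{\omega:i\in S_\omega}$.

The uncovered part of $Z$ is $Y=\set{\omega\in Z:S_\omega=\emptyset}$.
If $|Y|\le q$, the sample of $Q_Z$ consists of $z_1,\dots,z_d$ and, for each $\omega\in Y$, an independent uniform test accepting $\omega$.
If $|Y|>q$, it consists of the constant test $1$.
In both cases it covers $Z$.
The probabilities are rational, and can be computed by going through the $q^{O(Mq)}$ outcomes.

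\emph{The set $W$.}
Fix $F$, and let $\nu$ be the law of the set $T$ accepted by a uniform element of $F$.
Let $p_\omega(T)$ be the probability under $\nu$ that $\omega\in T$, given $T\cap[1,\omega-1]$.
Let $\rho(T)$ be the proportion of elements of $F$ among the tests accepting exactly $T$.
The uniform law on $F$ has relative entropy at most $\ln q$ with respect to the uniform law on all tests.
By the chain rule, this reads
\begin{equation}\label{eq:budget}
\sum_\omega\E_\nu\,\kl(p_\omega(T))+\E_\nu\ln\frac1{\rho(T)}\le\ln q .
\end{equation}
Let $\pi_\omega$ be the probability under $\nu$ that $p_\omega(T)$ is low.
By~\eqref{eq:low} and~\eqref{eq:budget}, $\sum_\omega\pi_\omega\le7q\ln q$.
So $W=\set{\omega:\pi_\omega>1/4}$ has size at most $28q\ln q$.
From now on $Z$ is disjoint from $W$.

\emph{The coupling.}
We define a second experiment $P$, which draws $S_1,\dots,S_M$ in order.
At step $\omega$, the vector $p=(p_\omega(T_1),\dots,p_\omega(T_d))$ is determined by the earlier steps.
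We draw $S_\omega$ from $\kappa_p$ if $\omega\in Z$ and $p$ is balanced, and from $\mu_p$ otherwise.

In both cases, given the past, the events $i\in S_\omega$ and $i'\in S_\omega$ are independent for $i\ne i'$, with probabilities $p_\omega(T_i)$ and $p_\omega(T_{i'})$.
By induction on $\omega$, the restrictions of $T_i$ and $T_{i'}$ to $[1,\omega]$ are distributed as those of two independent samples of $\nu$.
So the experiment is well defined, and $T_1,\dots,T_d$ are pairwise independent with law $\nu$.
Finally, $P$ draws each $z_i$ independently and uniformly among the tests \emph{in $F$} accepting exactly $T_i$.

Call $\omega\in Z$ a \emph{failure} if $p$ is not balanced at step $\omega$.
Since $\kappa_p(\emptyset)=0$, every element of $Y$ is a failure.
For $\omega\in Z$, the number of low coordinates of $p$ has mean $d\pi_\omega\le d/4$.
By pairwise independence, its variance is at most $d\pi_\omega$.
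By Chebyshev's inequality, $\omega$ is a failure with probability at most $16\pi_\omega/d=\pi_\omega/q$.
The expected number of failures is therefore at most $7\ln q$.

\emph{Comparing the experiments.}
We bound $\KL PQ$ by the chain rule.
Given the past, step $\omega$ contributes
\begin{itemize}
\item $\KL{\mu_p}\mu$ if $\omega\notin Z$;
\item $\KL{\kappa_p}{\kappa'}\le\KL{\kappa_p}\kappa+1/M$ if $\omega\in Z$ is not a failure;
\item $\KL{\mu_p}{\kappa'}\le\KL{\mu_p}\mu+\ln(2M)$ if $\omega$ is a failure.
\end{itemize}
The choice of $z_i$ contributes $\ln(1/\rho(T_i))$.
Each $T_i$ has law $\nu$, so Lemma~\ref{lem:column} and~\eqref{eq:budget} yield
\[
\KL PQ\le O(d\ln q)+1+7\ln q\cdot\ln(2M)=O(q\ln q).
\]
Let $\mathcal E$ be the event that $z_1,\dots,z_d\in F$ and $|Y|\le q$.
Markov's inequality gives $P(\mathcal E)\ge1/2$, and then~\eqref{eq:event} gives $Q(\mathcal E)\ge q^{-O(q)}$.

It remains to consider the at most $q$ additional tests.
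For $\omega\notin W$, a uniform element of $F$ accepts $\omega$ with probability $\E_\nu\,p_\omega(T)\ge3/(8q)$.
Since $F$ has density at least $1/q$, Bayes' rule shows that a uniform test accepting $\omega$ lies in $F$ with probability at least $3/(8q)$.
So the whole sample lies in $F$ with probability at least $Q(\mathcal E)\,(3/(8q))^q\ge q^{-O(q)}$.
\end{proof}

\section{The gap theorem for hitting set}\label{sec:gap}

We start from probabilistically checkable proofs with a constant number of queries and small error.
The following statement is a special case of the established range of the sliding scale conjecture, which includes all errors down to $2^{-(\log N)^{0.99}}$; see the account in~\cite[Section~1]{DHK}.

\begin{theorem}[\cite{RS,AS,DFKRS}]\label{thm:pcp}
There are positive integers $k$ and $\alpha$ such that the following holds for every efficiently computable $\varepsilon=\varepsilon(N)$ with $1/\ln N\le\varepsilon\le1/2$.
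A SAT instance of size $N$ can be turned in polynomial time into a list $\mathcal C$ of constraints, each on $k$ variables ranging over a domain $D$ of size at most $\varepsilon^{-\alpha}$.
If the instance is satisfiable, some assignment satisfies all constraints.
Otherwise, every assignment satisfies at most a fraction $\varepsilon$ of them.
\end{theorem}

We order the variables of each constraint.
By adding dummy variables, we may assume that they are distinct.

\paragraph*{Parameters.}
Let $r=\alpha k(3k+2)+1$, and let $q$ be the largest integer with $q^r\ln q\le\ln N$.
We apply Theorem~\ref{thm:pcp} with $\varepsilon=q^{-(3k+2)}$.
Let $\Gamma=D^k$, whose size $M$ is at most $q^{r-1}$.
Implicit constants may now depend on $k$ and $\alpha$.
For large $N$ we have
\begin{equation}\label{eq:param}
M\le2^q,\qquad q^{Mq}\le q^{q^r}\le N,\qquad q^{-r}=\Theta(\lambda(N)).
\end{equation}
We first construct a gap at scale $1/q$, and then amplify it to scale $q^{-r}$.

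\subsection*{The basic instance}

Let $V_0$ be the set of pairs $(c,z)$, where $c\in\mathcal C$ and $z$ is a test on $\Gamma$.
It has size $N^{O(1)}$.
Let $\Delta=17(k+1)q$.

\begin{lemma}\label{lem:base}
One can compute in polynomial time a non-empty list $E_0$ of non-empty subsets of $V_0$ of size at most $\Delta$, called edges, with the following properties.
\begin{itemize}
\item If the SAT instance is satisfiable, $E_0$ has a hitting set of density $1/q$.
\item Otherwise, every $A\subseteq V_0$ of density at least $2/q$ contains at least a fraction $\delta_0=q^{-O(q)}$ of the edges.
\end{itemize}
\end{lemma}

\begin{proof}
We describe a random edge.
The second step is a variant of the set systems of Lund and Yannakakis~\cite{LY}.
\begin{enumerate}
\item Choose $c_0\in\mathcal C$ uniformly, with variables $y_1,\dots,y_k$.
Independently for each $i\in[1,k]$, choose $c_i$ uniformly among the constraints whose $i$th variable is $y_i$.
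We call $(c_0,\dots,c_k)$ a \emph{star}.
\item Choose independent uniform subsets $B_1,\dots,B_k$ of $D$, and let
\begin{align*}
Z_i&=\set{\omega\in\Gamma:\omega(i)\in B_i}\quad\text{for }i\in[1,k],\\
Z_0&=\set{\omega\in\Gamma:\omega\text{ satisfies }c_0,\text{ and }\omega(i)\notin B_i\text{ for all }i}.
\end{align*}
\item Independently for each $i\in[0,k]$, draw a sample of $Q_{Z_i}$, and put $(c_i,z)$ in the edge for every test $z$ of that sample.
\end{enumerate}
By~\eqref{eq:param}, this experiment has $m=N^{O(1)}$ outcomes, and their probabilities can be computed in polynomial time.
For each outcome $o$, we put $\lceil m\Pr(o)\rceil$ copies of its edge in $E_0$.
The list has length at most $2m$.
So the fraction of edges of $E_0$ contained in a set is at least half the probability that the random edge is contained in it.

\emph{The satisfiable case.}
Let $\tau$ satisfy all constraints, and let $\tau_c\in\Gamma$ be its restriction to the variables of $c$.
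The set $H_0=\set{(c,z):z\text{ accepts }\tau_c}$ has density $1/q$.
If $\tau(y_i)\in B_i$ for some $i$, then $\tau_{c_i}\in Z_i$.
Otherwise $\tau_{c_0}\in Z_0$.
Every sample of $Q_{Z_i}$ covers $Z_i$, so $H_0$ meets every edge.

\emph{The unsatisfiable case.}
Call $c$ \emph{heavy} if $F_c=\set{z:(c,z)\in A}$ has density at least $1/q$.
At least a fraction $1/q$ of the constraints are heavy.
For heavy $c$, let $W_c$ be the set given by Lemma~\ref{lem:cover} for $F_c$.
For other $c$, let $W_c=\emptyset$.
All these sets have size at most $t=28q\ln q\le q^2$.

For each $i$, partition $\mathcal C$ into classes according to the $i$th variable.
Call a class poor if less than a fraction $1/(2kq)$ of its members are heavy.
For each $i$, the heavy constraints in poor classes form at most a fraction $1/(2kq)$ of $\mathcal C$.
So with probability at least $1/(2q)$, the constraint $c_0$ is heavy and none of its $k$ classes is poor.
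Hence $c_0,\dots,c_k$ are all heavy with probability at least $(2kq)^{-(k+1)}$.

Given a star, let $L_i=\set{\omega(i):\omega\in W_{c_i}}$ for $i\in[1,k]$.
Call the star \emph{consistent} if some element of $L_1\times\dots\times L_k$ satisfies $c_0$.
To bound the probability of this event, we define a random assignment.
Each variable $y$ independently picks a uniform $i\in[1,k]$, a uniform constraint $c$ whose $i$th variable is $y$, and a uniform $\omega\in W_c$.
It takes the value $\omega(i)$, or an arbitrary value if one of these choices is impossible.

Fix $c_0$.
With probability $k^{-k}$, each $y_i$ picks the index $i$.
Given this, the constraints that they pick are distributed as $c_1,\dots,c_k$.
If the resulting star is consistent, then $c_0$ is satisfied with probability at least $t^{-k}$.
No assignment satisfies more than a fraction $\varepsilon$ of $\mathcal C$, so a star is consistent with probability at most $(kt)^k\varepsilon\le k^kq^{-(k+2)}$.

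Thus, with probability at least $q^{-O(1)}$, the star is inconsistent and all its constraints are heavy.
Fix such a star.
For each $\omega\in W_{c_0}$ satisfying $c_0$, choose an index $i$ with $\omega(i)\notin L_i$, and require that $\omega(i)\in B_i$.
Require also that $B_i\cap L_i=\emptyset$ for all $i$.
These requirements are compatible, and they fix at most $(k+1)t$ of the random bits defining $B_1,\dots,B_k$.
They therefore hold with probability at least $2^{-(k+1)t}=q^{-O(q)}$.

When they hold, $Z_i$ is disjoint from $W_{c_i}$ for every $i\in[0,k]$.
By Lemma~\ref{lem:cover}, the edge is then contained in $A$ with probability at least $q^{-O(q)}$.
\end{proof}

\subsection*{Amplification}

We shall take products of the basic instance.
To keep their size polynomial, we use the two-point sampling of Chor and Goldreich~\cite{CG}.

\begin{lemma}\label{lem:sample}
Let $\Omega$ be a finite non-empty set, $m\ge1$, $0<\delta\le1$ and $K=\lceil4m/\delta\rceil$.
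In time polynomial in $|\Omega|$ and $K$, one can compute a family of at most $4|\Omega|^2$ subsets of $\Omega$ of size at most $K$ with the following property.
Given at most $m$ subsets of $\Omega$ of density at least $\delta$, some member of the family meets them all.
\end{lemma}

\begin{proof}
If $|\Omega|\le K$, take $\set\Omega$.
Otherwise embed $\Omega$ in a prime field of size at most $2|\Omega|$.
Take the sets $\Omega\cap\set{x+jy:j\in[1,K]}$ for all $x,y$ in the field.
For random $x$ and $y$, the $K$ points are uniform and pairwise independent.
By Chebyshev's inequality, they miss a given subset of $\Omega$ of density at least $\delta$ with probability at most $2/(K\delta)\le1/(2m)$.
A union bound concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $s=r+1$, $V_1=V_0^r$ and $V=V_1^s$.
We apply Lemma~\ref{lem:sample} twice, with $m=\Delta^r$.
\begin{itemize}
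\item Taking for $\Omega$ the entries of the list $E_0$, and $\delta=\delta_0$, we get a family $\mathcal R$ whose members have size at most $K=q^{O(q)}$.
\item Taking $\Omega=V_1^{s-1}$ and $\delta=q^{-r}/(2s)$, we get a family $\mathcal R'$ whose members have size at most $K'=q^{O(1)}$.
\end{itemize}
Our instance consists of all subsets of $V$ that can be obtained as follows.
\begin{enumerate}
\item Let $U_0$ contain only the empty tuple.
For $j=1,\dots,r$, choose $R_j\in\mathcal R$, choose an edge $e_w\in R_j$ for each $w\in U_{j-1}$, and let
\[
U_j=\set{(w,v):w\in U_{j-1},\ v\in e_w}\subseteq V_0^j.
\]
\item Choose $i\in[1,s]$ and $R'\in\mathcal R'$.
For each $w\in U_r$, choose a tuple in $R'$ and insert $w$ into it as the $i$th coordinate.
Output the set of all resulting elements of $V$.
\end{enumerate}
Since $|U_j|\le\Delta^j$, the number of ways to make these choices is at most
\[
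s\,|\mathcal R|^r\,|\mathcal R'|\cdot K^{r\Delta^{r-1}}\cdot(K')^{\Delta^r}\le N^{O(1)}\,q^{O(q^r)}=N^{O(1)}
\]
by~\eqref{eq:param}.
This is where we need the full strength of the bound $q^{-O(q)}$ in Lemma~\ref{lem:cover}.
The instance can thus be listed in polynomial time.
It contains at least one set, and all its sets are non-empty.

\emph{The satisfiable case.}
Let $H_0$ be the hitting set of Lemma~\ref{lem:base}.
By induction on $j$, the set $H_0^j$ meets $U_j$.
So the elements of $V$ with some coordinate in $H_0^r$ form a hitting set.
Its density is at most $sq^{-r}$.

\emph{The unsatisfiable case.}
Let $A\subseteq V$ have density at least $q^{-r}$.
We show that $A$ contains a set of the instance.
Let $A_i$ be the set of $w\in V_1$ such that $A$ contains at least a fraction $q^{-r}/(2s)$ of the tuples with $i$th coordinate $w$.
The elements of $A$ outside $A_1\times\dots\times A_s$ have density at most $q^{-r}/2$ in $V$.
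So this product has density at least $q^{-r}/2$, which exceeds $(2r/q)^s$ for large $q$.
Fix $i$ such that $A_i$ has density at least $2r/q$.

For $j<r$, call $w\in V_0^j$ \emph{good} if at least a fraction $2(r-j)/q$ of its extensions to $V_1$ lie in $A_i$.
Call $w\in V_0^r$ good if it lies in $A_i$.
The empty tuple is good.
By averaging, if $w\in V_0^{j-1}$ is good, then $\set{v\in V_0:(w,v)\text{ is good}}$ has density at least $2/q$.
By Lemma~\ref{lem:base}, this set contains at least a fraction $\delta_0$ of the edges.

Consequently, if all elements of $U_{j-1}$ are good, Lemma~\ref{lem:sample} provides $R_j$ and edges $e_w\in R_j$ such that all elements of $U_j$ are good.
We reach $U_r\subseteq A_i$.
By the definition of $A_i$ and Lemma~\ref{lem:sample}, some $R'\in\mathcal R'$ contains, for each $w\in U_r$, a tuple that completes $w$ to an element of $A$.
So $A$ contains a set of the instance.

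The complement of a hitting set contains no set of the instance.
Every hitting set therefore has density more than $1-q^{-r}$.

\emph{Conclusion.}
Remove repeated sets, and take $N$ disjoint copies of the instance.
This does not change the minimum density of a hitting set.
The number $n$ of sets now satisfies $N\le n\le N^{O(1)}$, so $sq^{-r}=O(\lambda(n))$ by~\eqref{eq:param}.
\end{proof}

\section{Dual results and open problems}\label{sec:dual}

A disjunction may need several letters at the same position.
For this reason the optimal ratio for the dual fragment depends on the alphabet.

\begin{theorem}\label{thm:dual}
Fix $\Sigma$ with $|\Sigma|\ge2$.
Learning $\LTL(\X,\vee)$ has a polynomial time approximation algorithm with ratio $2|\Sigma|-1-\Omega(\lambda(n))$.
For some constant $C'$, it has none with ratio $2|\Sigma|-1-C'\lambda(n)$ unless $\PT=\NP$, even with a single negative word.
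\end{theorem}

\begin{proof}
Let $\sigma=|\Sigma|-1$.
Now call a pair admissible if no negative word matches it, and let $C_j$ be the set of admissible pairs matched by $u_j$.
By Lemma~\ref{lem:normal}, we again seek a hitting set of minimum cost made of admissible pairs.
Let $m$ be the length of the longest negative word.
Each position up to $m$ carries at most $\sigma$ admissible pairs.

We try every bound $L\in[1,\ell]$ on the last position, and use exhaustive search if $L\le\ln n$.
For larger $L$ we proceed as follows.
If $L>m$, we first take all $|\Sigma|$ pairs at position $m+1$.
They hit $C_j$ whenever $|u_j|>m$, and the other sets $C_j$ only involve positions up to $m$.
In all cases, it remains to hit sets using positions up to $\min(L,m)$.
We do so by Lemma~\ref{lem:round}, padding the ground set to $\sigma L$ elements and discarding the padding afterwards.

Suppose that an optimal solution has last position $L>\ln n$ and $h$ elements, and let $x=(h-1)/L$.
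Since $n^{-h/(\sigma L)}\ge n^{-x}/e$, the ratio is at most
\[
\frac{2\sigma+1-\frac16n^{-x}+2|\Sigma|/\ln n}{1+2x}.
\]
The case distinction in the proof of Theorem~\ref{thm:algo} bounds this by $2\sigma+1-\Omega(\lambda(n))$.

For the lower bound, write $\Sigma=\set{a,b_1,\dots,b_\sigma}$, and take the sets $C_1,\dots,C_n$ of Theorem~\ref{thm:gap}.
The negative word is $a^\ell$.
For all $i\in[1,\sigma]$ and $j\in[1,n]$, there is a positive word of length $\ell$ with $b_i$ at the positions in $C_j$ and $a$ elsewhere.
A set of admissible pairs is separating if and only if, for each $i$, the positions up to $\ell$ that it pairs with $b_i$ form a hitting set.

Let $\theta=\gamma\lambda(n)$.
The optimum is at most $(1+2\sigma\theta)\ell$ in the satisfiable case, and at least $(2\sigma+1)(1-\theta)\ell-2$ otherwise.
The quotient is $2\sigma+1-O(\lambda(n))$.
There are $\sigma n$ positive words and $\lambda(\sigma n)=\Theta(\lambda(n))$, so the claim follows.
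\end{proof}

Our bounds determine the order of the second term of the optimal ratio, but not its constant.
The constant $C$ in Theorem~\ref{thm:hard} is much larger than $6$.

\begin{open}
Is the optimal polynomial time ratio for learning $\LTL(\X,\wedge)$ equal to $3-(6+o(1))\lambda(n)$?
\end{open}

\end{document}
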